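# THE LIKELIHOOD RATIO AT THE HIGHEST LOCAL MAXIMUM IN FINITE NORMAL MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

The likelihood of a normal mixture with unrestricted covariance matrices is unbounded, and it is customary to work with its highest local maximum. We find the limiting distribution of the resulting likelihood ratio statistic for $p$ against $p+k$ components in dimension $d$, when the data come from exactly $p$ distinct normal components. The integers $d,p,k$ are arbitrary but fixed, and no constraint or penalty is used. After subtraction of $2kd(d+1)\log n$, the statistic converges to an explicit function of the first $k$ points of a Poisson process. The true mixture enters only through the norm of a Radon transform, which is a known constant when $d=1$ or $p=1$. The proof identifies every root of the likelihood equations near the top of the likelihood. Each consists of the efficient $p$-component fit and $k$ components fitted to $d+1$ nearly coplanar observations apiece. It follows that the parametric bootstrap is asymptotically valid for this statistic.

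*AMS 2020 Subject Classifications.* Primary 62F05; secondary 62H30, 60G70.

*Keywords and phrases.* Likelihood ratio test, normal mixture model, spurious maximizer, Poisson limit, bootstrap.

## 1. Introduction

Write $\varphi(x;\theta,\Sigma)$ for the $d$-variate normal density. A normal mixture of order $m$ has density

$$f(x;G)=\sum_{j=1}^m\pi_j\varphi(x;\theta_j,\Sigma_j).$$

Let $\Gamma_m$ be the set of all $G$ with positive weights summing to one and positive definite $\Sigma_j$. The letter $G$ stands for both the parameter vector and the mixing distribution. The log-likelihood of a random sample $X_1,\ldots,X_n$ is $l_n(G)=\sum_i\log f(X_i;G)$. These models are the basis of much of cluster analysis; see McLachlan and Peel (2000).

For $m\ge2$ the function $l_n$ is unbounded. Day (1969) observed that it also has spurious local maxima, produced by small groups of unusually placed observations. For $d=1$, Hathaway (1985) restored a global maximum by bounding the ratios of the standard deviations below by a constant. Tan, Chen and Zhang (2007) showed that consistency survives when this bound decreases like $\exp(-b\log^2n)$, and Tanaka (2009) allowed $\exp(-n^\gamma)$ with $\gamma<1$. A different practice is to ignore the singularities and report the highest local maximum (Redner and Walker, 1984; Chen, 2017).

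The two practices are related. We shall see that a constraint as weak as that of Tan, Chen and Zhang excludes no root of the likelihood equations. All the spurious maximizers remain inside it, and their effect on inference has to be faced. Put

$$L_n(m)=\sup\{l_n(G):G\text{ is a local maximizer in }\Gamma_m\},\qquad T_n=2\{L_n(p+k)-L_n(p)\}.$$

Then $T_n$ is the ordinary likelihood ratio statistic for the number of components.

McLachlan (1987) proposed to calibrate this test by the bootstrap. Feng and McCulloch (1994) found that its simulated null distribution changes with the lower bound imposed on the variances. The available limit theorems concern modified problems. Dacunha-Castelle and Gassiat (1999) treat compact parameter sets. Hartigan (1985) and Liu and Shao (2004) treat location mixtures with known variance, where the statistic grows like $\log\log n$. Chen and Li (2009) and Chen, Li and Fu (2012) use penalties and replace $T_n$ by the EM-test. To our knowledge, two questions have remained unanswered, even for $d=p=k=1$.

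1. What is the highest local maximizer when more components are fitted than are present?
2. Does $T_n$ have a limiting null distribution, and can the test be calibrated?

We answer both for all fixed $d,p,k$. If the true $G_0$ has exactly $p$ distinct components, then

$$T_n-2kd(d+1)\log n\ \to\ 2(d+1)\sum_{j=1}^k\log\frac{\kappa_d\,\lambda(G_0)}{E_j}$$

in distribution. Here $E_1<E_2<\cdots$ are the points of a unit rate Poisson process, and $\kappa_d$ and $\lambda(G_0)$ are explicit. In particular, for $d=k=1$ and every $p$,

$$P(T_n\le4\log n+x)\to\exp\{-4(2\pi e^3)^{-1/2}e^{-x/4}\}.$$

The limit is generated by the flattest simplices in the sample. Poisson limits for such simplices go back to Silverman and Brown (1978), Grimmett and Janson (2003) and Schulte and Thäle (2012), and we need only a weighted version. The main work is to show that no other root, at any scale, is as high. For this we combine the EM inequality of Dempster, Laird and Rubin (1977) with a code-length argument in the manner of Barron and Cover (1991).

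Section 2 collects the facts we need about the sample and about roots. Section 3 contains the theorems and their proofs, and Section 4 comments on their scope.

## 2. Notation and Preliminary Results

Put $s=d+1$ and $D=s(s+1)/2$, the number of parameters of one component including its weight. The sample has density $f_0=f(\cdot;G_0)$. To cover the bootstrap, we let $G_0\in\Gamma_p$ depend on $n$, provided that it converges to a fixed $G_*\in\Gamma_p$ with distinct components. Write $f_*=f(\cdot;G_*)$.

The positive constants $C,c$ depend only on $d$, the orders and $G_*$, and may change from line to line. Throughout, $n$ is large, and "with high probability" means with probability tending to one. We write $\mathrm{KL}(f,g)=\int f\log(f/g)$.

For $G\in\Gamma_m$, let $\varphi_j=\varphi(\cdot;\theta_j,\Sigma_j)$, $n_j=n\pi_j$, $v_j=(\det\Sigma_j)^{1/2}$, and

$$z_{ij}=\Sigma_j^{-1/2}(X_i-\theta_j),\qquad q_{ij}=|z_{ij}|^2,\qquad w_{ij}=\frac{\pi_j\varphi_j(X_i)}{f(X_i;G)}.$$

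A *root* is a stationary point of $l_n$. Every root satisfies, for each $j$,

$$\sum_iw_{ij}=n_j,\qquad\sum_iw_{ij}z_{ij}=0,\qquad\sum_iw_{ij}z_{ij}z_{ij}'=n_jI.\tag{1}$$

We begin with standard facts about the correctly specified model.

**Lemma 1.**

(a) *If $G_n\in\Gamma_m$ and $f(\cdot;G_n)\to f_*$ in $L^1$, then $m\ge p$ and $G_n\to G_*$ weakly.*

(b) *Fix $c_0>0$. Let $\mathcal K$ consist of the $p$-tuples $(\pi_j,\theta_j,\Sigma_j)$ with $c_0\le\pi_j\le2$ and with $(\theta_j,\Sigma_j)$ in small disjoint closed balls centred at the components of $G_*$. The map from $\mathcal K$ to $L^1$ given by $\sum_j\pi_j\varphi_j$ is bi-Lipschitz.*

(c) *There is a closed ball $\mathcal V\subset\Gamma_p$ about $G_*$ such that, with high probability, $\nabla^2l_n\le-cnI$ on $\mathcal V$ and $\mathcal V$ contains a unique root $\hat G_n$. Moreover $\hat G_n-G_0=O_p(n^{-1/2})$.*

*Proof.* Distinct normal densities multiplied by nonzero polynomials are linearly independent. To see this, restrict them to a generic line through the origin and compare growth at infinity. Hence finite mixtures are identifiable and the Fisher information at $G_*$ is nonsingular. Also, the map in (b) is an injective $C^1$ immersion on a compact set, which proves (b).

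For (a), pass to a subsequence along which the weights converge. Components with positive limiting weight are tight, so they converge to possibly singular normal laws along a further subsequence. The limiting mixture has density $f_*$, so none of them is singular, and identifiability applies.

Near $G_*$, the derivatives of $\log f(x;G)$ of order $t$ are bounded by $C(1+|x|^2)^t$ for $t=1,2,3$. Part (c) now follows from the uniform law of large numbers for the Hessian and the bound $\nabla l_n(G_0)=O_p(n^{1/2})$. □

For a set $S$ of $s$ indices, let $\Delta(S)$ be $d!$ times the volume of the simplex with vertices $X_i$, $i\in S$. Define

$$U(S)=n^s\Delta(S)\prod_{i\in S}f_0(X_i)^{1/s}.$$

We call $S$ *thin* if $\Delta(S)\le n^{-s+1/5}$.

**Lemma 2.** *With high probability:*

(a) $\max_i|X_i|\le\log n$;

(b) *every ellipsoid of volume $v$ contains at most $C(nv+\log n)$ observations;*

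(c) *$U(S)\ge1/\log n$, and hence $\Delta(S)\ge cn^{-s}/\log n$, for all $S$;*

(d) *any two distinct sets with $\Delta\le n^{-s+1/4}$ are disjoint.*

*Proof.* Part (a) is immediate. For a Vapnik–Chervonenkis class, with high probability the empirical measure satisfies $P_n(A)\le2P(A)+C\log n/n$ for all members $A$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Ellipsoids form such a class and $f_0$ is bounded, so (b) holds.

Consider vertices $x_0,\ldots,x_d$. Let $H$ be the hyperplane through $x_1,\ldots,x_d$. Let $B$ be the $(d-1)$-volume of the parallelotope spanned by $x_2-x_1,\ldots,x_d-x_1$, with $B=1$ if $d=1$. Then $\Delta=B|h|$, where $h$ is the signed distance of $x_0$ from $H$. The quantity $B$ is a product of successive distances to affine subspaces of codimension at least two. Integrating over $x_d,\ldots,x_1$ in turn gives

$$\int B^{-\gamma}\prod_{i=1}^de^{-c|x_i|^2}dx_1\cdots dx_d<\infty\qquad(0\le\gamma<2).\tag{2}$$

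Put $a=f_0^{1/s}$, so that $a(x)\le Ce^{-c|x|^2}$. Let $y$ be the component of $x_0$ parallel to $H$. For $t>0$,

$$\int I\{|h|a(x_0)\le t\}f_0(x_0)\,dx_0\le\iint\min\{t/|h|,\,Ce^{-c|y|^2}\}^s\,dh\,dy\le Ct.$$

Take $t=un^{-s}/\{B\prod_{i=1}^da(x_i)\}$ and integrate over $x_1,\ldots,x_d$. By (2) and the symmetry of the vertices,

$$E\,\#\{S:U(S)\le u,\ \max_{i\in S}|X_i|\ge R\}\le u\,\epsilon(R),\tag{3}$$

where $\epsilon(0)<\infty$ and $\epsilon(R)\to0$ as $R\to\infty$. The choice $R=0$, $u=1/\log n$ proves (c).

Let $t=n^{-s+1/4}$. Given $d$ vertices, the probability that $\Delta\le t$ is at most $C\min(1,t/B)$. Two distinct intersecting sets share at most $d$ vertices. Condition on the shared vertices and apply Jensen's inequality. The probability that both sets have $\Delta\le t$ is then at most $CE\min(1,t/B)^2\le Ct^\gamma$. There are $O(n^{2s-1})$ such pairs, and $n^{2s-1}t^\gamma\to0$ for $\gamma$ close to 2. This proves (d). □

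Let $\mathbb S^{d-1}$ be the unit sphere with its surface measure, and define

$$\lambda(G)=\frac1{s!}\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Big\{\int_{x\cdot\omega=t}f(x;G)^{d/s}dx\Big\}^s dt\,d\omega.\tag{4}$$

When $d=1$, the sphere has two points and the inner integral is an evaluation, so $\lambda(G)=1$.

**Lemma 3.** *The points $U(S)$ converge in distribution to a Poisson process on $[0,\infty)$ with rate $\lambda(G_*)$. For fixed $k$, the $k$ smallest come from thin sets with high probability. The same holds if the sample has a density $f_n$ that tends to $f_*$ uniformly on compact sets, provided that its joint law is contiguous to the joint law under $f_0$.*

*Proof.* First retain only simplices inside the ball $|x|\le R$. Fix $x_1,\ldots,x_d$. The probability over $x_0$ that $U\le u$, divided by $un^{-s}$, is at most $C_R/B$ and converges to

$$\frac{2}{B\prod_{i=1}^df_*(x_i)^{1/s}}\int_{H\cap\{|x|\le R\}}f_*^{d/s}.$$

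By (2), we may integrate this limit over $x_1,\ldots,x_d$. The Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) states that

$$dx_1\cdots dx_d=\tfrac12B\,dy_1\cdots dy_d\,dt\,d\omega,$$

where the $y_i$ range over the hyperplane $x\cdot\omega=t$. The factor $B$ cancels. Thus the expected number of retained sets with $U\le u$ tends to $u\lambda_R$, where $\lambda_R$ is (4) for $G_*$ with the inner integral restricted to the ball.

Now count the retained sets with $U$ in a given finite union of bounded intervals. These sets are thin, and the indicators of disjoint sets are independent. By the Chen–Stein bound (Arratia, Goldstein and Gordon, 1989, Theorem 1), the distance of the count from a Poisson law is at most a constant times the sum of two terms. The first is the sum of products of probabilities over intersecting pairs, which is $O(n^{2s-1}n^{-2s})$. The second is the sum of joint probabilities over distinct intersecting pairs, which tends to zero as in the proof of Lemma 2(d). This gives the Poisson process with rate $\lambda_R$.

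So far we have used only uniform convergence of the sampling density on the ball. Finally $\lambda_R\uparrow\lambda(G_*)$, and (3) shows that the discarded sets are negligible as $R\to\infty$. Contiguity preserves this last property. □

The next lemma shows that roots keep away from the singularities.

**Lemma 4.** *Let $G\in\Gamma_m$ be a root and $\rho=\min_if(X_i;G)$. For each $j$, at least $s$ observations satisfy*

$$q_{ij}\le Q_j:=4\log^+\{7/(\rho v_j)\}.$$

*With high probability, all roots in $\Gamma_m$ satisfy $|\theta_j|\le\log n$, $\Sigma_j\le(\log n)^2I$ and $v_j\ge n^{-C}$.*

*Proof.* Suppose that at most $d$ observations have $q_{ij}\le Q_j$. Their $z_{ij}$ lie in a hyperplane $\omega\cdot z=t$ with $|\omega|=1$ and $t^2\le Q_j$. Since $w_{ij}/n_j\le e^{-q_{ij}/2}/(n\rho v_j)$, equations (1) give the contradiction

$$1\le\sum_i\frac{w_{ij}}{n_j}(\omega\cdot z_{ij}-t)^2\le\frac4{\rho v_j}\sup_{q>Q_j}qe^{-q/2}\le\frac{6e^{-Q_j/4}}{\rho v_j}<1.$$

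The upper bounds on $\theta_j$ and $\Sigma_j$ follow from (1) and Lemma 2(a). For each $i$ there is a $j$ with $w_{ij}\ge1/m$. For this $j$ we have $n_j\ge1/m$, and also $q_{ij}\le mdn$, because $\sum_iw_{ij}q_{ij}=dn_j$. Hence $\rho\ge e^{-Cn}$.

By Hadamard's inequality,

$$\Delta(S)\le(4Q)^{d/2}v_j\quad\text{whenever }q_{ij}\le Q\text{ for all }i\in S.\tag{5}$$

Lemma 2(c) now gives $cn^{-s}/\log n\le C\{n+\log^+(1/v_j)\}^{d/2}v_j$. Therefore $v_j\ge n^{-C}$. □

We next encode the components of roots. The exponent of $v$ in the following count is essential.

**Lemma 5.** *There is a nonrandom set $\mathcal A$ of at most $n^C$ triples $(r,v,\psi)$, with $\psi$ a normal density, such that*

$$\sum_{\mathcal A}r^{-D}v^d\le(\log n)^C.\tag{6}$$

*With high probability, every component of every root in $\Gamma_m$ has a code in $\mathcal A$, that is, a triple with*

$$r=\lceil\sqrt{n_j}\,\rceil,\qquad v\le v_j<2v,\qquad\mathrm{KL}(\varphi_j,\psi)\le r^{-2}.$$

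*Proof.* Fix an integer $1\le r\le\lceil\sqrt n\rceil$ and a power $v$ of two in the range allowed by Lemma 4. After dividing the coordinates by $\log n$, we must cover the normal laws with $|\theta|\le1$, $\Sigma\le I$ and $(\det\Sigma)^{1/2}\ge v'=v(\log n)^{-d}$.

Order the coordinates so that each has the largest conditional variance among those remaining, given its predecessors. The unit triangular Cholesky factor of $\Sigma$ then has entries bounded by one, so its inverse has bounded entries. Hence the $i$th coordinate, given its predecessors, is normal with a standard deviation $\tau_i\le1$ and a mean that is an affine function with $i$ bounded coefficients. Also $\prod_i\tau_i\ge v'$.

Round $\log\tau_i$ down to a multiple of $c/r$, obtaining $\log\tau_i'$. Round the $i$ coefficients to multiples of $c\tau_i'/r$. By the chain rule, the divergence is at most $r^{-2}$ when $c$ is small. There are $d!$ orderings and at most $\{Cr\log(e/v')\}^d$ choices of the $\tau_i'$. For each of these, the number of choices of coefficients is at most

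$$\prod_{i=1}^d(Cr/\tau_i')^i\le Cr^{d(d+1)/2}v'^{-d}.$$

The total is at most $r^{D-1}v^{-d}(\log n)^C$. Summing over $r$ and the $O(\log n)$ values of $v$ proves the lemma. □

For $f'=\sum_j\pi_j'\varphi_j'$ with positive weights of total $M$, not necessarily one, define

$$\tilde l_n(f')=\sum_i\log f'(X_i)-n(M-1).$$

**Lemma 6.**

(a) *If $G$ is a root and $n_j'=n\pi_j'$, then*

$$l_n(G)\le\tilde l_n(f')+\sum_j\Big\{n_j\mathrm{KL}(\varphi_j,\varphi_j')+\frac{(n_j-n_j')^2}{n_j'}\Big\}.$$

(b) *For nonrandom $f'$, $P\{\tilde l_n(f')-l_n(G_0)>y\}\le e^{-y}$.*

(c) *With high probability, all roots in $\Gamma_m$ satisfy*

$$l_n(G)-l_n(G_0)\le C\log n-cn\|f(\cdot;G)-f_0\|_1^2.$$

*Proof.* Jensen's inequality gives

$$\sum_i\log\frac{f'(X_i)}{f(X_i;G)}\ge\sum_{i,j}w_{ij}\log\frac{\pi_j'\varphi_j'(X_i)}{\pi_j\varphi_j(X_i)}=\sum_jn_j\Big\{\log\frac{n_j'}{n_j}-\mathrm{KL}(\varphi_j,\varphi_j')\Big\}.$$

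The equality holds by (1), because $\log(\varphi_j'/\varphi_j)$ is quadratic. Now $\log t\le t-1$ yields (a). Part (b) follows from $E\exp\{\tilde l_n(f')-l_n(G_0)\}=(Me^{1-M})^n\le1$.

Replace a component $\pi_j\varphi_j$ by $(r^2/n)\psi$, where $(r,v,\psi)$ is its code. This contributes at most 5 to the sum in (a). By Pinsker's inequality, it changes the density by at most $Cn^{-1/2}$ in $L^1$.

Let $h^2=\int(\sqrt{f'}-\sqrt{f_0})^2$. Then

$$E\exp[\{\tilde l_n(f')-l_n(G_0)\}/2]\le e^{-nh^2/2}.$$

By a union bound, with high probability all $n^C$ coded mixtures satisfy $\tilde l_n(f')-l_n(G_0)\le C\log n-nh^2$. Since $\|f'-f_0\|_1\le(1+\sqrt M)h$, part (c) follows. □

## 3. Main results

Define

$$\kappa_d=s^{1+s/2}e^{-1}(2\pi e)^{-d/2},\qquad Z(S)=ds\log n+s\log\{\kappa_d/U(S)\}.$$

The quantity $Z(S)$ turns out to be the gain in log-likelihood from devoting one component to $S$. Our first theorem describes the top of the likelihood.

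**Theorem 1.** *Let $k\ge0$ be fixed, and let $G_0\to G_*$, where $G_*$ has $p$ distinct components. With high probability, the following statements hold, with uniform error terms.*

1. *To any $k$ distinct thin sets $S_1,\ldots,S_k$ there corresponds a strict local maximizer $G\in\Gamma_{p+k}$ with*

   $$l_n(G)=l_n(\hat G_n)+\sum_{j=1}^kZ(S_j)+o(1).$$

   *It satisfies $\sum_i|w_{ij}-I(i\in S_j)|=o(1)$ for $j\le k$, and its other $p$ components differ from $\hat G_n$ by $o(n^{-1/2})$.*

2. *Up to labels, every root in $\Gamma_{p+k}$ with*

   $$l_n(G)\ge l_n(\hat G_n)+(kds-\tfrac18)\log n\tag{7}$$

   *is one of these maximizers. For $k=0$, the only such root is $\hat G_n$.*

*Proof.* We work on the events of Section 2, and assume also that $|\hat G_n-G_0|\le\delta_n:=(\log n/n)^{1/2}$. Write

$$f(\cdot;G)=\sum_{j\le k}\pi_j\varphi_j+(1-\varepsilon)f(\cdot;\bar G),\qquad\varepsilon=\sum_{j\le k}\pi_j,\quad\bar G\in\Gamma_p.$$

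With $y_{ij}=\pi_j\varphi_j(X_i)/\{(1-\varepsilon)f(X_i;\bar G)\}$, we have the identity

$$l_n(G)=l_n(\bar G)+n\log(1-\varepsilon)+\sum_i\log\Big(1+\sum_{j\le k}y_{ij}\Big).\tag{8}$$

The following observation will be used twice. Suppose that $\bar G\in\mathcal V$, $\varepsilon\le1/2$, $n^{-C}\le v_j\le Cn^{-s+1/5}$, and $q_{ij}\le C\log^2n$ on a set $S_j$ of $s$ indices. Then

$$(1+q_{ij})^2y_{ij}\le n^{-2}\qquad(i\notin S_j).\tag{9}$$

Indeed, suppose that $q_{ij}\le\log^4n$ for some $i\notin S_j$. Exchange $i$ for a member of $S_j$. By (5), the new set and $S_j$ contradict Lemma 2(d). Thus $q_{ij}>\log^4n$, while $f(X_i;\bar G)\ge\exp(-C\log^2n)$, and (9) follows.

**Step 1.** We construct the maximizers. Let $\bar X_S$ and $V_S$ be the mean and covariance matrix, with divisor $s$, of the observations in $S$. Then $\det V_S=s^{-s}\Delta(S)^2$. Parametrize a weighted component by $\eta=(\nu,\xi,\Lambda)$ through

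$$\pi=\nu/n,\qquad\theta=\bar X_S+V_S^{1/2}\xi,\qquad\Sigma=V_S^{1/2}\Lambda V_S^{1/2}.$$

Direct calculation gives

$$\sum_{i\in S}\log\frac{\pi\varphi(X_i;\theta,\Sigma)}{f_0(X_i)}-n\pi=Z(S)+\Psi(\eta),$$

where

$$\Psi(\eta)=s\log(\nu/s)-\nu+s-s\,\mathrm{KL}\{\varphi(\cdot;0,I),\varphi(\cdot;\xi,\Lambda)\}.$$

The function $\Psi$ does not depend on $n$ or $S$, and it has a nondegenerate maximum, equal to zero, at $\eta_0=(s,0,I)$. Fix a closed ball about $\eta_0$ on which its Hessian is negative definite.

Given distinct thin sets $S_1,\ldots,S_k$, use the coordinates $\eta_j$ attached to $S_j$ for component $j\le k$, and put $\zeta=\sqrt n(\bar G-G_0)$. Let $\mathcal N(S_1,\ldots,S_k)$ be the convex set on which each $\eta_j$ lies in the fixed ball and $|\zeta|\le\log n$. On this set, $v_j$ is of exact order $\Delta(S_j)$ and $q_{ij}\le C$ for $i\in S_j$. The following estimates hold there, for the functions and for their first two derivatives in $(\zeta,\eta_1,\ldots,\eta_k)$:

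- $y_{ij}=O(n^{-2})$ for $i\notin S_j$, by (9);
- $1/y_{ij}=O\{n\Delta(S_j)\}=O(n^{-4/5})$ for $i\in S_j$;
- $\log\{(1-\varepsilon)f(X_i;\bar G)/f_0(X_i)\}=O(n^{-1/2}\log^3n)$ for all $i$;
- $n\log(1-\varepsilon)+\sum_j\nu_j=O(n^{-1})$.

The sets $S_j$ are disjoint, so (8) becomes

$$l_n(G)=l_n(\bar G)+\sum_{j\le k}\{Z(S_j)+\Psi(\eta_j)\}+o(1),$$

with the error small in $C^2$. By Lemma 1(c), the main term is uniformly strongly concave. Its maximum is at $\bar G=\hat G_n$, $\eta_j=\eta_0$, which is bounded away from the boundary. Hence $l_n$ has exactly one root in $\mathcal N(S_1,\ldots,S_k)$. This root is a strict local maximizer, and it lies within $o(1)$ of that point in the present coordinates. Since $w_{ij}=y_{ij}/(1+\sum_{l\le k}y_{il})$, the first assertion follows.

**Step 2.** From now on, let $G$ be any root satisfying (7). Since $l_n(\hat G_n)\ge l_n(G_0)$, Lemma 6(c) gives

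$$\|f(\cdot;G)-f_0\|_1\le C\delta_n.\tag{10}$$

By Lemma 1(a), each component of $G_*$ has a fitted component within $o(1)$ of it whose weight is bounded below. Choose one for each, call them *anchors*, and label them $k+1,\ldots,k+p$. For a suitable $c_0$, the anchors lie in $\mathcal K$, away from its boundary.

The anchors alone ensure that $\rho\ge\exp(-C\log^2n)$. By Lemma 4, each $j\le k$ therefore has a set $S_j$ of $s$ indices on which $q_{ij}\le C\log^2n$. By (5) and Lemma 2(c),

$$v_j\ge\Delta(S_j)(\log n)^{-C}\ge n^{-s}(\log n)^{-C}.\tag{11}$$

**Step 3.** We bound the height of $G$ in terms of its first $k$ components. Replace these by their codes, and round the parameters of the anchors to the lattice $n^{-1/2}\mathbb Z^{pD}$. By Lemma 6(a) and (10), the resulting $f'$ satisfies

$$l_n(G)\le\tilde l_n(f')+C,\qquad\|f'-f_0\|_1\le C\delta_n.$$

Fix the $k$ codes. By Lemma 1(b), the lattice points in $\mathcal K$ that are compatible with the second inequality form a nonrandom set of diameter at most $C\delta_n$. There are at most $(\log n)^C$ of them. This count holds even if some of the coded components lie close to anchors.

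Apply Lemma 6(b) to each such $f'$, with $y$ equal to the sum of $\log(r^Dv^{-d})$ over its $k$ codes plus $C\log\log n$. By (6), the probabilities sum to $o(1)$ when $C$ is large. Thus, with high probability, all roots satisfying (7) obey

$$l_n(G)-l_n(G_0)\le\sum_{j\le k}\log\big(r_j^Dv_j^{-d}\big)+C\log\log n,\qquad r_j=\lceil\sqrt{n_j}\,\rceil.\tag{12}$$

Since $\sum_iw_{ij}q_{ij}=dn_j$, the ellipsoid $q_{ij}\le2d$ contains at least $n_j/2$ observations. Lemma 2(b) gives $n_j\le C(nv_j+\log n)$. For a large constant $C_1$, there are two cases.

If $n_j>C_1\log n$, then $v_j\ge cn_j/n$. Because $d\le D/2\le ds-\tfrac12$, we get

$$r_j^Dv_j^{-d}\le Cn_j^{D/2-d}n^d\le Cn^{ds-1/2}.$$

If $n_j\le C_1\log n$, then (11) gives

$$r_j^Dv_j^{-d}\le(\log n)^Cv_j^{-d}\le n^{ds}(\log n)^C.$$

Comparing (7) with (12), we see that every $j\le k$ has $r_j^Dv_j^{-d}\ge n^{ds-1/8}(\log n)^{-C}$. The first case is therefore impossible, and

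$$n_j\le C_1\log n,\qquad v_j\le n^{-s+1/8}(\log n)^C\qquad(j\le k).$$

In particular, each $S_j$ is thin, by (11).

**Step 4.** We show that $G\in\mathcal N(S_1,\ldots,S_k)$. We now know that $\varepsilon\le C\log n/n$. By (10) and Lemma 1(b), $|\bar G-G_0|\le C\delta_n$. Consequently $|\zeta|\le\log n$, $l_n(\bar G)\le l_n(\hat G_n)$, and $f(X_i;\bar G)/f_0(X_i)\to1$ uniformly in $i$. Also (9) applies. From (7) and (8),

$$(kds-\tfrac18)\log n\le\sum_{i\in\bigcup_jS_j}\log\Big(1+\sum_{j\le k}y_{ij}\Big)+o(1).\tag{13}$$

Any two of the sets $S_j$ are equal or disjoint. If $i$ belongs to one of them, say $S$, then (9) and (11) give

$$1+\sum_{j\le k}y_{ij}\le b_i:=\frac{(\log n)^C}{n\Delta(S)f_0(X_i)}.$$

Here $b_i\ge n^{d-1/5}$, and by Lemma 2(c),

$$\prod_{i\in S}b_i=(\log n)^{Cs}\,n^{ds}\,U(S)^{-s}\le n^{ds}(\log n)^{Cs+s}.$$

Each distinct set thus contributes at most $ds\log n+C\log\log n$ to (13). Hence all $k$ sets are distinct. Moreover, no term in (13) can fall short of $\log b_i$ by more than $\frac18\log n+C\log\log n$. It follows that $y_{ij}\ge n^{1/2}$, and so $w_{ij}=1-O(n^{-1/2})$, for $i\in S_j$.

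Substitute this in (1). The indices outside $S_j$ contribute $o(1)$, by (9), and $q_{ij}\le C\log^2n$ on $S_j$. We obtain

$$n_j\to s,\qquad s^{-1}\sum_{i\in S_j}z_{ij}\to0,\qquad s^{-1}\sum_{i\in S_j}z_{ij}z_{ij}'\to I.$$

These relations say that $\eta_j\to\eta_0$. Therefore $G\in\mathcal N(S_1,\ldots,S_k)$, and $G$ is the unique root found in Step 1. □

Let $S_{(1)},S_{(2)},\ldots$ be the sets of $s$ indices in increasing order of $U$.

**Theorem 2.** *Under the assumptions of Theorem 1, with $k\ge1$,*

$$T_n=2\sum_{j=1}^kZ(S_{(j)})+o_p(1),$$

*and*

$$T_n-2kds\log n\to2s\sum_{j=1}^k\log\frac{\kappa_d\lambda(G_*)}{E_j}\tag{14}$$

*in distribution, where $E_1<E_2<\cdots$ are the points of a unit rate Poisson process. With high probability, $L_n(p)$ and $L_n(p+k)$ are attained, and they are unchanged if the suprema are extended to all roots.*

*Proof.* The case $k=0$ of Theorem 1 gives $L_n(p)=l_n(\hat G_n)$. By Lemma 3, the sets $S_{(1)},\ldots,S_{(k)}$ are thin with high probability, and the values $U(S_{(j)})$ converge jointly to $E_j/\lambda(G_*)$. The local maximizer attached to these sets has height $l_n(\hat G_n)+kds\log n+O_p(1)$, so it satisfies (7) with high probability.

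Every root that is at least as high belongs to the finite list in Theorem 1. As $Z$ decreases with $U$, the largest value on that list is $l_n(\hat G_n)+\sum_{j\le k}Z(S_{(j)})+o(1)$. All assertions follow. □

For $k=1$, the limit is the Gumbel law with distribution function $\exp\{-\kappa_d\lambda(G_*)e^{-x/(2s)}\}$.

We turn to calibration. Let $t_\alpha(\lambda)$ be the upper $\alpha$ point of the limit in (14), with $\lambda$ in place of $\lambda(G_*)$. Let $\tilde G_n$ be the highest local maximizer in $\Gamma_p$. The *plug-in test* rejects when

$$T_n>2kds\log n+t_\alpha\{\lambda(\tilde G_n)\}.$$

The *bootstrap test* uses instead the upper $\alpha$ point of the law of $T_n$ under $\tilde G_n$. By convention, both reject if $\tilde G_n$ does not exist.

**Theorem 3.** *Let $k\ge1$ and $0<\alpha<1$.*

1. *At every fixed mixture with exactly $p$ distinct components, both tests have asymptotic level $\alpha$.*

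2. *If $d=1$, then $\lambda(G)=1$. If $p=1$, then $\lambda(G)=|\mathbb S^{d-1}|\,s^{(d^2-1)/2}d^{-d^2/2}/s!$. In general,*

   $$\lambda(G)\le\bar\lambda_d:=\frac{|\mathbb S^{d-1}|^{d+1}}{2\,s!\,|\mathbb S^d|^{d-1}},$$

   *and $\bar\lambda_d$ is the supremum over mixtures of all orders.*

3. *The plug-in test has power tending to one at every fixed mixture with $q$ distinct components, where $p<q\le p+k$.*

4. *Both tests have power tending to $\alpha$ along contiguous alternatives whose densities converge, uniformly on compact sets, to a fixed null density with $p$ distinct components.*

*Proof.* Under the null hypothesis, $\tilde G_n=\hat G_n$ with high probability, so $\tilde G_n\to G_0$ in probability. The function $\lambda$ is continuous by dominated convergence. The limit in (14) has a continuous, strictly increasing distribution function, and (14) holds along every sequence of parameters converging to $G_0$. Hence both critical values, after centring, converge in probability to $t_\alpha\{\lambda(G_0)\}$. This proves the first assertion.

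The variables $U(S)$ are affine invariant, so the same is true of $\lambda$. The formula for $p=1$ follows by inserting the standard normal density in (4).

For $d\ge2$, Christ (2014) and Drouot (2014) proved that, among nonnegative $g$, the ratio

$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Big(\int_{x\cdot\omega=t}g\Big)^s dt\,d\omega\ \Big/\ \Big(\int g^{s/d}\Big)^d$$

is maximized by $g(x)=(1+|x|^2)^{-d/2}$. For this $g$, the hyperplane integral is $\frac12|\mathbb S^{d-1}|(1+t^2)^{-1/2}$ and $\int g^{s/d}=\frac12|\mathbb S^d|$. The maximum is therefore $s!\,\bar\lambda_d$. Taking $g=f^{d/s}$ gives the bound. The same inequality makes (4) continuous in the $L^1$ norm of the density. Finite normal mixtures are dense among all densities, so the bound is sharp.

Now let the true mixture $G_0$ have order $q$. By Lemma 1(a), its density has positive $L^1$ distance from the mixtures of order $p$. Lemma 6(c) then gives $L_n(p)\le l_n(G_0)-cn$ with high probability. Theorem 1 and Lemma 3, applied with true order $q$, give $L_n(p+k)\ge l_n(G_0)$ with high probability. The critical value is at most $2kds\log n+t_\alpha(\bar\lambda_d)$, which proves the third assertion.

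Finally, contiguity preserves the expansion of $T_n$ in Theorem 2 and the convergence of the critical values. By the last part of Lemma 3, the limit (14) is also unchanged. □

For $d=k=1$, the asymptotic 5% critical value is $4\log n+7.75$, whatever the null mixture. For $d=2$, a single normal component gives $\lambda=\pi\sqrt3/4\approx1.36$, while $\bar\lambda_2=\pi^2/6\approx1.64$.

## 4. Discussion

Lemma 4 shows that, with high probability, all ratios of scales at all roots are at least $n^{-C}$. For $d=1$, the constraint of Tan, Chen and Zhang (2007) is therefore inactive at every root. Thus $L_n(m)$ is also the highest local maximum in the interior of their parameter space. It should not be confused with the constrained global maximum. When $m>p$, a component of the smallest permitted scale, placed on a single observation, gains an amount of order $\log^2n$. This is more than any root gains, so the constrained global maximum lies on the boundary.

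Our theorems concern the exact highest local maximum, for fixed $d,p,k$. A numerical search from a few starting values need not find it, and its output may then follow a different law. Theorem 1 indicates where to start the search: at the $p$-component fit, augmented by the simplices with the smallest values of $U$. In computing $U$, the fitted density may replace $f_0$. We have not studied the accuracy of (14) in finite samples.

The unconstrained test can thus be calibrated, but under the null hypothesis it measures only the flattest simplices in the sample. This is why it has no power against the contiguous alternatives of Theorem 3, and it gives a precise reason for preferring penalized procedures when such alternatives matter.
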